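# Convergence and optimal rates for the iterates in minimization with inexact evaluations and no error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a lower semicontinuous, possibly nonconvex, function with a known bound on the initial optimality gap. The function is available only through approximations whose uniform errors $\eta_k$ tend to zero at an unknown speed. For every $\alpha>0$, we give a method whose whole sequence of iterates converges to a point from which the exact function decreases with slope at most $\alpha$. We then determine how close the $k$th iterate can be to such a limit.

In $\mathbb R^n$ and in Hilbert spaces, a randomized method attains the distance $O(\eta_k\log^\gamma(1/\eta_k))$ for every $\gamma>1/2$, with any prescribed probability smaller than one. For $n\ge2$, this range is exact, even if error bounds are supplied. Deterministic methods need $\gamma>1$ if they are given error bounds, and have no worst-case rate if they are not. Over all complete metric spaces, the exact range for randomized methods is $\gamma>1$. These rates measure accuracy, not the number of evaluations.

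Finally, for Lipschitz functions on compact spaces, we prove that the tolerance $\alpha$ can be removed if and only if the possible error sequences have a common asymptotic majorant that tends to zero.

**Key words:** Inexact Restoration, derivative-free, inexact evaluation, convergence of the iterates, Ekeland's principle, lower bounds.

**2010 Mathematics Subject Classification:** 65K05, 65Y20, 90C26, 90C56.

## 1 Introduction

When an objective function comes from a simulation or from an inner iterative process, one often knows that more work gives better values without knowing how much better they are. The Inexact Restoration methods of Krejić and Martínez [16] and of Birgin, Krejić, and Martínez [5, 6, 7] were designed for this situation. In place of error bounds they use a one-sided restoration condition, which limits the growth of the computed value when the precision is improved.

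In [6, Theorem 4.3], a search along dense directions, with a descent test that is linear in the step, is applied to a fixed function. If it produces infinitely many iterates, the whole sequence converges, and the limit is stationary up to the parameter $\alpha$ of the test. A note in that manuscript asks for the meaning of this result and regrets that the tolerance is $\alpha$. In [7, Theorem 3.3], convergence of the whole sequence is obtained with inexact evaluations in a complete metric space. Three questions remain. Can the limit be made stationary for the *exact* function? How far from the limit is the current iterate? Is the tolerance necessary?

This work addresses the three questions. With $\alpha>0$, convergence to an $\alpha$-stationary point of the exact function needs neither error bounds nor the restoration condition. The table shows the values of $\gamma$ for which the distance to the limit can be kept of order $\eta\log^\gamma(1/\eta)$, where $\eta$ is the current uniform error. For randomized methods, the guarantee holds at each iteration with prescribed probability (Definition 2.1). A bound on the initial optimality gap is assumed to be known.

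| Methods and domain | With error bounds | Without error bounds |
|---|---|---|
| Deterministic, $\mathbb R^n$ | $\gamma>1$ | convergence, but no rate |
| Randomized, $\mathbb R^n$ with $n\ge2$ | $\gamma>1/2$ | $\gamma>1/2$ |
| Randomized, all complete metric spaces | $\gamma>1$ | $\gamma>1$ |

Thus, in Euclidean space, a randomized method that knows nothing about the errors is strictly faster than every deterministic method that knows them. No convexity, smoothness, or growth condition is used. By comparison, an error $\eta$ can move the minimizer of $\|x\|^2$ by $\sqrt\eta$. For $\alpha=0$, we characterize the information about the errors that makes convergence possible. The restoration condition does not supply it.

Several ingredients have antecedents. Our optimality condition is that of Ekeland [12], whose stability under approximation was studied in [2]. The nested perturbations of Section 2 follow Borwein and Preiss [8] and the trapping methods [10, 14], which use exact evaluations. Our substitute for error bounds combines truncated variation [17] with the randomly shifted grids of [15]. The lower bound in the plane uses corrugations in the spirit of Nash [18].

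The impossibility result of Section 5 is related to Bakushinskii's theorem on regularization without a noise level [4], and uses a diagonal argument of the kind found in [9, 11]. Stability of outputs under inexact oracles was quantified for convex problems in [1]. The methods of [3, 13] obtain strong optimality conditions at accumulation points from exact values. We know of no earlier determination of the rates in the table, and we believe that the construction of Section 3 is new.

**Notation.** $B(x,r)$ is a closed ball, $\|g\|_P=\sup_{x\in P}|g(x)|$, $t_+=\max\{t,0\}$, and $\varphi_\gamma(t)=t\,[\log(e+1/t)]^\gamma$.

## 2 Main algorithm

We wish to minimize $F:\Omega\to\mathbb R$, starting from $x_0\in\Omega$. At iteration $k\ge1$, an approximation $f_k:\Omega\to\mathbb R$ becomes available. In the notation of [6], $f_k=f(\cdot,y_k)$, and the restoration condition asks that $f_{k+1}\le f_k+\beta h(y_k)$ at the current iterate. The functions $f_k$ do not depend on the random choices of the method.

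**Assumption A1** *$(\Omega,d)$ is a complete metric space, $F$ is lower semicontinuous, and $F(x_0)-\inf F\le\Delta$, where $\Delta>0$ is given.*

**Assumption A2** *There exists a nonincreasing sequence $\eta_k\to0$, with $\eta_k\ge2^{-k}$, such that $\|f_k-F\|_\Omega\le\eta_k$ for all $k$.*

We call such a sequence an *error sequence*. The requirement $\eta_k\ge2^{-k}$ is a convention on the indexing, since approximations may be repeated. An *instance* is a triple $(F,\{f_k\},\{\eta_k\})$ that satisfies A1 and A2.

A *method without error bounds* computes $x_k\in\Omega$ from the functions $f_1,\dots,f_k$ and, if it is randomized, from a random seed. A *method with error bounds* also receives the whole sequence $\{\eta_k\}$. No limit is placed on the work per iteration.

We say that $x$ is *$\alpha$-stationary* if $\liminf_{z\to x}[F(z)-F(x)]/d(z,x)\ge-\alpha$. For smooth functions on $\mathbb R^n$, this means $\|\nabla F(x)\|\le\alpha$. Our methods achieve the stronger condition

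$$F(x)\le F(z)+\alpha\,d(z,x)\quad\text{for all }z\in\Omega. \tag{1}$$

**Definition 2.1** *Order $\gamma$ is attainable on $\Omega$ by a class of methods if, for all $x_0\in\Omega$, $\alpha,\Delta>0$, and $p\in(0,1)$, there exist a method in the class and $\lambda>0$ such that, on every instance, the iterates converge almost surely to a point $x_*$ and*

$$\mathbb P\{x_*\text{ is $\alpha$-stationary and }d(x_k,x_*)\le\lambda\varphi_\gamma(\eta_k)\}\ge1-p\quad\text{for all }k. \tag{2}$$

Without error bounds, a decision based on an early approximation may have to be revised. The following device says when to revise it. A *clock* is defined by a set $P\subset\Omega$, a starting iteration $s$, a threshold $\psi>0$, and a shift $U\in[0,1)$. Let $V(s)=0$ and

$$V(k)=\max_{s\le i<k}\left\{V(i)+(\|f_k-f_i\|_P-\psi)_+\right\}\quad\text{for }k>s.$$

The clock *rings* at $k$ if $\lfloor U+V(k)/\psi\rfloor>\lfloor U+V(k-1)/\psi\rfloor$.

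**Lemma 2.1** *Let $s\le t\le k$.*

*(a) If the clock does not ring at $t+1,\dots,k$, then $\|f_k-f_t\|_P\le2\psi$.*

*(b) Assume that $\|f_i-F\|_P\le\eta$ for all $i\ge k$. If $2\eta\le\psi$, the clock rings at most once after $k$. If $U$ is uniformly distributed, it rings after $k$ with probability at most $2\eta/\psi$.*

*Proof:* The sequence $V$ is nondecreasing. In (a), $\|f_k-f_t\|_P-\psi\le V(k)-V(t)<\psi$.

In (b), we may assume $2\eta\le\psi$. For $i>k$, $V(i)$ is the largest value of $\sum_l(\|f_{i_l}-f_{i_{l-1}}\|_P-\psi)_+$ over the chains $s=i_0<\dots<i_m=i$. Terms with $i_{l-1}\ge k$ vanish. At most one term has $i_{l-1}<k<i_l$, and replacing $i_l$ by $k$ changes it by at most $2\eta$. Therefore $V(i)\le V(k)+2\eta$, which implies both statements. □

Given $\gamma>1$, let $\zeta=\sum_{j\ge1}j^{-\gamma}$, $r_0=2\Delta/\alpha$, $\alpha_0=\alpha/2$, and, for $j\ge1$,

$$r_j=2^{-j}r_0,\qquad \psi_j=\frac{\alpha r_j}{12\zeta j^\gamma},\qquad \alpha_j=\alpha_{j-1}+\frac{6\psi_j}{r_j}.$$

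Note that $\alpha_j\uparrow\alpha$. The algorithm keeps an anchor $a_j$, a set of trial points $P_j$, and a clock for each level $j$.

**Algorithm 2.1.** Let sets $x_0\in X_1\subset X_2\subset\dots\subset\Omega$ and shifts $U_1,U_2,\ldots\in[0,1)$ be given. Set $a_0=x_0$ and $k\leftarrow1$.

**Step 1.** *Restoration phase*

Improve the precision, obtaining access to $f_k$.

**Step 2.** *Updating the clocks*

Let $\ell$ be the first of the levels $1,\dots,k-1$ whose clock rings at $k$. If none rings, set $\ell=k$.

**Step 3.** *Optimization phase*

For $j=\ell,\dots,k$, do the following.

- If $j>\ell$ or $j=k$, set $P_j=X_j\cap B(a_{j-1},r_{j-1})$ and start a new clock for level $j$, with data $(P_j,k,\psi_j,U_j)$.
- Choose, by a fixed rule, $a_j\in P_j$ that minimizes $f_k+\alpha_{j-1}d(\cdot,a_{j-1})$ over $P_j$ with error at most $\psi_j$.

Define $x_k=a_k$, update $k\leftarrow k+1$, and go to Step 1.

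**Assumption A3** *For all $j$ and all $x\in\Omega$, there exists $z\in X_j$ such that $F(z)+\alpha d(z,x)\le F(x)+\psi_j$. Moreover, on each set $X_j\cap B(x_0,2r_0)$, the differences $f_k-F$ are bounded and tend to zero uniformly.*

Under A2, Assumption A3 holds with $X_j=\Omega$.

**Theorem 2.1** *Suppose that Assumptions A1 and A3 hold. Then, for every choice of the shifts, the sequence generated by Algorithm 2.1 converges to a point $x_*$ that satisfies (1).*

*Proof:* All the sets $P_j$ lie in $B(x_0,2r_0)$. After the last choice of $a_1,\dots,a_{j-1}$, the clock of level $j$ is never replaced. By Lemma 2.1(b), it rings finitely many times. So, by induction, each anchor is chosen finitely many times. From now on, $a_j$ and $P_j$ denote final values.

If $t$ is the last iteration at which $a_j$ is chosen, Lemma 2.1(a) gives $\|F-f_t\|_{P_j}\le2\psi_j$. Thus, with $\Phi_j=F+\alpha_{j-1}d(\cdot,a_{j-1})$,

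$$\Phi_j(a_j)\le\inf_{P_j}\Phi_j+5\psi_j. \tag{3}$$

At every iteration, the anchors of levels $i$ and $i+1$ are at distance at most $r_i$. Therefore the final anchors converge to a point $x_*$, and

$$d(x_k,x_*)\le4r_j\quad\text{if $j\le k$ and none of $a_1,\dots,a_j$ is chosen after iteration }k. \tag{4}$$

In particular, $x_k\to x_*$.

We now prove by induction that

$$\Phi_j(z)\ge\Phi_j(a_{j-1})\quad\text{whenever }d(z,a_{j-1})>r_{j-1}. \tag{5}$$

For $j=1$, this follows from $\alpha_0r_0=\Delta$. Assume (5) for $j$. Since $a_{j-1}\in P_j$, we have $\inf_{P_j}\Phi_j=\inf_{X_j}\Phi_j\le\inf_\Omega\Phi_j+\psi_j$. So, by (3) and the triangle inequality,

$$F(a_j)\le F(z)+\alpha_{j-1}d(z,a_j)+6\psi_j\quad\text{for all }z\in\Omega. \tag{6}$$

Since $(\alpha_j-\alpha_{j-1})r_j=6\psi_j$, this implies (5) for $j+1$. Taking limits in (6) and using lower semicontinuity, we obtain (1). □

The theorem below shows that random shifts turn convergence into a rate.

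**Theorem 2.2** *Let $\gamma>1$. On every complete metric space, order $\gamma$ is attainable by randomized methods without error bounds and by deterministic methods with error bounds. Specifically, under A1–A3, Algorithm 2.1 with independent uniform shifts satisfies*

$$\mathbb P\{d(x_k,x_*)>4r_j\}\le4\eta_k/\psi_j\quad\text{for }1\le j\le k. \tag{7}$$

*Proof:* Let $i\le j$. The shifts $U_1,\dots,U_{i-1}$ determine the whole evolution of levels $1,\dots,i-1$. Hence they also determine the set and the starting iteration of every clock of level $i$. Conditioning on them and using Lemma 2.1(b), the probability that $i$ is the smallest level whose anchor is chosen after iteration $k$ is at most $2\eta_k/\psi_i$. Since $\psi_{i+1}\le\psi_i/2$, summation and (4) give (7).

Take the largest $j\le k$ with $4\eta_k\le p\psi_j$, or $j=0$ if there is none. Then $j+1=O(\log(e+1/\eta_k))$. If $j<k$, the inequality $4\eta_k>p\psi_{j+1}$ gives $r_j=O(\eta_k(j+1)^\gamma)$. If $j=k$, then $r_j\le r_0\eta_k$. Thus (2) holds.

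If error bounds are known, take $X_j=\Omega$ and choose $a_j$ once, at the first iteration with $\eta_k\le2\psi_j$. Let $x_k$ be the last anchor $a_j$ chosen so far. Then (3) holds, so (1) follows as before. Moreover, $d(x_k,x_*)\le2r_j$ and $\eta_k>2\psi_{j+1}$, which gives the same rate. □

For Lipschitz functions, Algorithm 2.1 is a finite derivative-free method, and pointwise convergence is enough.

**Corollary 2.1** *Suppose that A1 holds, $\Omega\subset\mathbb R^n$ is closed, $F$ has a known Lipschitz constant $L$, and $f_k(x)\to F(x)$ for each $x\in\Omega$. Then the sets $X_j$ can be chosen so that A3 holds and iteration $k$ uses at most $2k[1+48\zeta k^\gamma(1+L/\alpha)]^n$ evaluations of $f_k$.*

*Proof:* Let the $X_j$ be nested maximal $\psi_j/(L+\alpha)$-separated subsets of $\Omega$ that contain $x_0$. Their bounded parts are finite, so A3 holds. Comparing volumes, $|P_j|\le[1+2r_{j-1}(L+\alpha)/\psi_j]^n$. At most two sets are evaluated at each level. □

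## 3 Optimization phase in Euclidean spaces

In this section, $\Omega=H$ is $\mathbb R^n$ or any real Hilbert space, and $\gamma\in(1/2,1]$. Algorithm 2.1 spends a tolerance of order $j^{-\gamma}$ at level $j$, which is why it needs $\gamma>1$. We now construct an optimization phase that spends $j^{-2\gamma}$ on average.

### 3.1 Tangent balls

Consider first a Lipschitz function $F$ and Lipschitz approximations $g_1,g_2,\dots$ such that

$$\|g_j-F\|_H\le\varepsilon_j,\qquad\text{where }\varepsilon_j=16^{-j}. \tag{8}$$

For $j\ge0$, let $R_j=(j+1)^{2\gamma}\varepsilon_j$, so that $R_0=1$ and $R_{j+1}\le R_j/4$. On the Hilbert space $H\times\mathbb R$, define

$$G(x,v)=F(x)-v,\qquad G_j(x,v)=g_j(x)-v.$$

For a ball $B$, let $m(B)=\inf_BG$ and $m_j(B)=\inf_BG_j$.

The variable $v$ pushes approximate minimizers to the boundary of a ball. If a smaller ball is internally tangent to it, the approximate minimizers in the smaller ball must be close to the point of tangency. This will give the rate. Stationarity will come from choosing the radius at random.

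A *cell of generation $j$* is an interval $I=[b,b')\subset[0,1)$, of length at most $R_j$, together with a center $z_I\in H\times\mathbb R$. It carries the concentric balls

$$B_I(u)=B(z_I,R_j+u-b),\qquad u\in[b,b'].$$

**Algorithm 3.1.** Let $u\in[0,1)$ be given. Generation $0$ is the cell $[0,1)$ with center $(x_0,0)$. Initialize $j\leftarrow1$.

**Step 1.** Split each cell $J$ of generation $j-1$ by Steps 2 and 3, starting with $b$ equal to the left end of $J$.

**Step 2.** Choose, by a fixed rule, $w$ on the boundary of $B_J(b)$ such that $G_j(w)\le m_j(B_J(b))+\varepsilon_j$. Let $\nu$ be the outer unit normal at $w$. Open a cell $I$ of generation $j$ with left end $b$ and center $z_I=w-R_j\nu$.

**Step 3.** Close $I$ at the first $b'>b$ such that one of the following holds:

- (i) $m_j(B_I(b'))-m_j(B_J(b'))=7\varepsilon_j$;
- (ii) $b'=b+R_j$;
- (iii) $b'$ is the right end of $J$.

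Unless (iii) holds, set $b\leftarrow b'$ and go to Step 2.

**Step 4.** Define $T_j(u)=w+(u-b)\nu$, using the data of the cell of generation $j$ that contains $u$. Set $j\leftarrow j+1$ and go to Step 1.

The point $w$ exists because increasing $v$ decreases $G_j$. The difference in (i) is a Lipschitz function of $b'$ and is at most $\varepsilon_j$ at $b$. Hence each generation is a finite partition of $[0,1)$.

Let $B_j(u)=B_I(u)$, where $I$ is the cell of generation $j$ that contains $u$. Its radius lies in $[R_j,2R_j]$. By construction, $B_j(u)$ is contained in $B_{j-1}(u)$ and is tangent to it at $T_j(u)$. So these balls shrink to a point

$$w_*(u)=(x_*(u),v_*(u)).$$

For a cell $I=[b,b')$ of generation $j$ with parent $J$, define the excess $E_I(u)=m(B_I(u))-m(B_J(u))$. By (8) and Steps 2 and 3,

$$0\le E_I\le9\varepsilon_j\ \text{ on }[b,b'],\qquad E_I(b)\le3\varepsilon_j,\qquad E_I(b')\ge5\varepsilon_j\ \text{ if (i) holds}. \tag{9}$$

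Let $M_j(u)=m(B_j(u))$ and $M(u)=G(w_*(u))=\lim_jM_j(u)$. By (9),

$$0\le M-M_j\le9\sum_{i>j}\varepsilon_i\le\varepsilon_j\quad\text{for all }j\ge0. \tag{10}$$

**Lemma 3.1** *Assume (8). Then $\|T_j(u)-w_*(u)\|\le12(j+1)^\gamma\varepsilon_j$ for all $u\in[0,1)$ and $j\ge1$.*

*Proof:* Let $\rho$ and $\rho'$ be the radii of $B_{j-1}(u)$ and $B_j(u)$. Then $\rho'\le2R_j\le\rho/2$.

Let $h$ be the distance from $w_*$ to the boundary of $B_{j-1}(u)$. The point $(x_*,v_*+h)$ lies in this ball, so $M(u)-h\ge M_{j-1}(u)$. By (10), $h\le16\varepsilon_j$.

Let $y=w_*-T_j(u)$. The two centers are $T_j(u)-\rho'\nu$ and $T_j(u)-\rho\nu$. Therefore,

$$\|y\|^2+2\rho'\langle y,\nu\rangle\le0,\qquad \|y\|^2+2\rho\langle y,\nu\rangle=(\rho-h)^2-\rho^2\ge-2\rho h.$$

Eliminating $\langle y,\nu\rangle$, we get

$$\|y\|^2\le\frac{2\rho\rho'h}{\rho-\rho'}\le4\rho'h\le128R_j\varepsilon_j=128(j+1)^{2\gamma}\varepsilon_j^2.\qquad\square$$

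The next lemma shows that there are few cells. Each cut of type (i) reduces the total descent that remains available inside the cells.

**Lemma 3.2** *Assume (8) and $F(x_0)-\inf F\le1$. Let $N_j$ be the number of cells of generation $j$. Then*

$$\sum_{j\ge0}\varepsilon_jN_j\le C,\qquad\text{where }C=4+\frac5{2\gamma-1}.$$

*Proof:* Let $S_j=\varepsilon_jN_j$ and define

$$D_j=\sum_{I=[b,b')}\left[m(B_I(b))-m(B_I(b'))\right]\ge0,$$

where the sum runs over generation $j$. We have $D_0\le(F(x_0)-1)-(\inf F-2)\le2$.

Let $n_j$ be the number of cells of generation $j$ for which (i) holds. The differences $m(B_J(b))-m(B_J(b'))$ telescope over the children of each parent $J$. So, by (9),

$$D_j-D_{j-1}=\sum_I\left[E_I(b)-E_I(b')\right]\le3S_j-5\varepsilon_jn_j.$$

At most $1/R_j$ cells satisfy (ii), and $N_{j-1}$ cells satisfy (iii). Hence

$$\varepsilon_jn_j\ge S_j-S_{j-1}/16-(j+1)^{-2\gamma}.$$

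Therefore,

$$D_j-D_{j-1}\le-2S_j+\tfrac5{16}S_{j-1}+5(j+1)^{-2\gamma}.$$

Summing over $j=1,\dots,l$ and using $S_0=1$, we obtain

$$0\le D_l\le2+\tfrac5{16}-\sum_{j=1}^lS_j+\frac5{2\gamma-1}.$$

The result follows. □

**Theorem 3.1** *Let $p\in(0,1)$. There exists $A>0$, depending only on $p$ and $\gamma$, with the following property. Under the hypotheses of Lemma 3.2, the point $x_*(u)$ satisfies (1) with $\alpha=A$ for all $u$ outside a set of measure at most $p/2$.*

*Proof:* We first bound the total decrease of $M$. The function $M_j$ is continuous and nonincreasing on each cell of generation $j$. For $i\le j$, the difference $M_i-M_{i-1}$ lies in $[0,9\varepsilon_i]$ and has fewer than $N_i$ discontinuities. So, by Lemma 3.2, the upward jumps of $M_j$ add up to at most $9C$.

By (10), the oscillation of $M_j$ is at most $D_0+1\le3$. Thus its negative variation is at most $9C+3$. Taking limits,

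$$\sum_i\left[M(u_i)-M(u_i')\right]\le9C+3 \tag{11}$$

for every finite family of disjoint intervals $[u_i,u_i']\subset[0,1)$.

Define

$$\theta=\frac p{4C},\qquad \tau=\frac{20(9C+3)}p,\qquad t_j=\theta\varepsilon_j.$$

We discard two sets of values of $u$.

- Discard $u$ if, for some $j\ge0$, $u+t_j$ is not in the cell of generation $j$ that contains $u$. This set has measure at most $\sum_jt_jN_j\le p/4$.
- Discard $u$ if, for some $j\ge0$, $u+t_j<1$ and $M(u)-M(u+t_j)>\tau t_j$. By the Vitali covering lemma, this set is covered by the fivefold enlargements of a disjoint family of such intervals $[u,u+t_j]$. By (11), its measure is at most $5(9C+3)/\tau=p/4$.

Fix a remaining $u$ and let $z\ne x_*$. If $\|z-x_*\|\le\theta$, choose $j$ such that $t_{j+1}<\|z-x_*\|\le t_j$. The balls $B_j(u)$ and $B_j(u+t_j)$ are concentric, so $(z,v_*)\in B_j(u+t_j)$. By (10),

$$F(z)-v_*\ge M_j(u+t_j)\ge M(u+t_j)-\varepsilon_j\ge M(u)-(\tau+1/\theta)t_j.$$

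Since $M(u)=F(x_*)-v_*$, we get $F(z)\ge F(x_*)-A\|z-x_*\|$ with $A=16(\tau+1/\theta)$.

Finally, $v_*\le1+u$ and $M(u)\le M_0(u)+1\le F(x_0)-u$. Hence $F(x_*)\le F(x_0)+1\le\inf F+2$. Since $A\theta\ge2$, this covers the case $\|z-x_*\|>\theta$. □

### 3.2 Removing the error bounds

We now supply the functions $g_j$ by means of clocks. Given $p$, let $A$ be as in Theorem 3.1. Multiplying the functions by $1/\Delta$ and the norm by $\alpha/(A\Delta)$, we may assume $\Delta=1$ and $\alpha=A$. This changes only the constant $\lambda$ in (2).

For $f$ bounded below, let $\hat f(x)=\inf_z\{f(z)+2A\|x-z\|\}$. This function is Lipschitz, $\hat f\le f$, and $\inf\hat f=\inf f$. Moreover, the map $f\mapsto\hat f$ does not increase uniform distances.

**Algorithm 3.2.** Draw $u,U_1,U_2,\dots$ independently and uniformly from $[0,1)$. For each $j\ge1$, consider the clock with data $(H,1,\varepsilon_j/2,U_j)$. Initialize $k\leftarrow1$.

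**Step 1.** For $j\le k$, let $i_j(k)$ be the last iteration not later than $k$ at which clock $j$ rang, or $1$ if it has not rung.

**Step 2.** Compute $T_k(u)$ by Algorithm 3.1, with $g_j=\hat f_{i_j(k)}$ for $j=1,\dots,k$.

**Step 3.** Let $x_k$ be the component of $T_k(u)$ in $H$. Set $k\leftarrow k+1$ and go to Step 1.

**Theorem 3.2** *On $\mathbb R^n$ and on every real Hilbert space, every order $\gamma>1/2$ is attainable by randomized methods without error bounds. The constant $\lambda$ depends only on $\alpha$, $\Delta$, $p$, and $\gamma$.*

*Proof:* It suffices to consider $\gamma\le1$ and Algorithm 3.2. By Lemma 2.1, each $i_j(k)$ is eventually equal to some $i_j$, and

$$\|f_{i_j(k)}-f_k\|_H\le\varepsilon_j,\qquad \|f_{i_j}-F\|_H\le\varepsilon_j.$$

Thus the final functions $\hat f_{i_j}$ satisfy (8) for $\hat F$. Let $x_*=x_*(u)$ be the point that they define. These functions do not depend on $u$. So, by Theorem 3.1, $x_*$ satisfies (1) for $\hat F$ with probability at least $1-p/2$.

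In that case, $x_*$ also satisfies (1) for $F$. Indeed, take points $z_l$ with $F(z_l)+2A\|z_l-x_*\|\to\hat F(x_*)$. Since $\hat F(x_*)\le F(z_l)+A\|z_l-x_*\|$, we have $z_l\to x_*$. Lower semicontinuity gives $F(x_*)=\hat F(x_*)$, and (1) follows from $\hat F\le F$.

Assume now that $1\le j\le k$ and that clocks $1,\dots,j$ do not ring after $k$. Then the point $T_j(u)$ computed at iteration $k$ is the final one. Apply Lemma 3.1 to two sequences:

- the final sequence, at index $j$;
- the sequence $\hat f_{i_1(k)},\dots,\hat f_{i_k(k)},\hat f_k,\hat f_k,\dots$, which satisfies (8) for $\hat f_k$, at indices $j$ and $k$.

Since $(j+1)^\gamma\varepsilon_j$ is decreasing, the triangle inequality gives

$$\|x_k-x_*\|\le36(j+1)^\gamma\varepsilon_j. \tag{12}$$

In particular, $x_k\to x_*$ always. For $j=0$, (12) holds with no condition, because both points lie in $B(x_0,2)$.

By Lemma 2.1(b), one of the clocks $1,\dots,j$ rings after $k$ with probability at most $\sum_{i=1}^j4\eta_k/\varepsilon_i\le5\eta_k/\varepsilon_j$. Choose the largest $j\ge1$ with $10\eta_k\le p\varepsilon_j$, or $j=0$ if there is none. Then

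$$j\le k,\qquad j\le\log(e+1/\eta_k),\qquad \varepsilon_j\le160\eta_k/p.$$

So (12) holds with probability at least $1-p/2$, and (2) follows. □

## 4 Lower bounds

By scaling, it suffices to consider $\alpha=\Delta=1$ and $x_0=0$. All the instances in this section satisfy $f_{k+1}\le f_k$. Thus the restoration condition holds for every $\beta\ge0$.

### 4.1 Deterministic methods without error bounds

**Theorem 4.1** *Let $\omega(t)\to0$ as $t\downarrow0$. No deterministic method without error bounds on $\mathbb R^n$ converges, on every instance, to a $1$-stationary point $x_*$ with $\|x_k-x_*\|\le\omega(\eta_k)$ for all $k$.*

*Proof:* Using functions of the first coordinate only, we may assume $n=1$. For $t\in[-2,2]$, let

$$F_t(x)=\min\{2|x+1/2|,\ 2|x-1/2|-t\}.$$

Then $F_t(0)-\inf F_t=1$, and every $1$-stationary point of $F_t$ lies in $\{-1/2,1/2\}$. The only one is $-1/2$ for $t=-2$, and $1/2$ for $t=2$.

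Suppose that such a method exists. Choose an integer $N$ such that $\omega(4/N)<1/2$, and $K$ such that $2^{-K}\le4/N$. Give the method $f_k=F_{t_k}$, where $t_k=-2$ for $k\le K+1$, after which $t_k$ increases by $4/N$ per iteration until it reaches $2$.

For $k\ge K$, consider the instance that agrees with this one up to iteration $k+1$ and is constant afterwards. It admits an error sequence with $\eta_k=\eta_{k+1}=4/N$. Hence $x_k$ and $x_{k+1}$ are both at distance less than $1/2$ from the same stationary point of $F_{t_{k+1}}$, and so they have the same sign. But $x_K<0$, whereas $x_k>0$ for large $k$. This is a contradiction. □

### 4.2 Methods with error bounds

**Theorem 4.2** *Even with error bounds, and even if $F$ and all the $f_k$ are bounded, Lipschitz, and smooth:*

*(a) order $1$ is not attainable on $\mathbb R^n$ by deterministic methods;*

*(b) order $1$ is not attainable on the sequence space $\ell^\infty$ by randomized methods;*

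*(c) order $1/2$ is not attainable on $\mathbb R^n$, $n\ge2$, by randomized methods.*

*Proof:* Suppose that (2) holds for the stated order $\gamma$, with $p=1/12$ and $\lambda\ge1$. The three cases use the same scheme. Take amplitudes with $\delta_1\le1/4$ and $0<\delta_{j+1}\le\delta_j/2$, and define

$$\rho_j=4\lambda\varphi_\gamma(4\delta_j),\qquad c_j=\delta_j/\rho_j\le1/16.$$

We will choose smooth functions $q_1,\dots,q_J$ with $-2\delta_j\le q_j\le0$. Let $g_j=\sum_{i<j}q_i$ and $F=g_{J+1}$. Then $0\le g_j-F\le4\delta_j$ and $-1\le F\le0$.

Fix $0=k_0<k_1<\dots<k_J$ with $2^{-k_j}\le4\delta_j$ for $j\ge1$. For $k_{j-1}<k\le k_j$, set $f_k=g_j$ and $\eta_k=\max\{4\delta_j,2^{-k}\}$. For $k>k_J$, set $f_k=F$ and $\eta_k=2^{-k}$.

The iterate $z_j=x_{k_j}$ depends only on the seed and on $q_1,\dots,q_{j-1}$. By (2), the event

$$\mathcal A_j=\{x_*\text{ is $1$-stationary and }\|z_j-x_*\|\le\rho_j/4\}$$

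has probability at least $11/12$.

(a) We may assume $n=1$. Let $\delta_j=2^{-j-1}$, so that $c_j\asymp1/j$, and define

$$q_j(x)=\delta_j\left[\sin((x-z_j)/\rho_j)-1\right].$$

Since the method is deterministic, all the events $\mathcal A_j$ occur. Hence $1\ge F'(x_*)\ge\cos(1/4)\sum_{j\le J}c_j$, which is false for large $J$.

(b) Keep the same $\delta_j$. Let $x^j$ be the $j$th coordinate of $x$, and let the phases $\xi_j$ be independent and uniform on $\{0,\pi/2\}$. Define

$$q_j(x)=\delta_j\left[\sin(x^j/\rho_j+\xi_j)-1\right].$$

Here $1$-stationarity means $\sum_jc_j|\cos(x_*^j/\rho_j+\xi_j)|\le1$.

With probability at least $1/2$, $|\cos(z_j^j/\rho_j+\xi_j)|\ge1/\sqrt2$. So, with probability at least $5/12$, $x_*$ is $1$-stationary and the $j$th term of this sum is at least $0.4c_j$. Taking expectations over the event that $x_*$ is $1$-stationary gives $\sum_{j\le J}c_j\le6$, which is false for large $J$.

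(c) We may assume $n=2$. We add oscillations that are almost orthogonal to the current gradient, so that their effects cannot cancel. Let $\delta_j=((j+1)!)^{-3}$. Then

$$c_j\asymp(j\log(j+1))^{-1/2},\qquad \rho_j/\rho_{j-1}=O(j^{-3})=O(c_j^4). \tag{13}$$

Here and below, the constants may depend on $\lambda$, but not on $j$, $J$, or the random choices.

Let $\ell_j=\rho_j/c_j^2\ge256\rho_j$. Divide the plane into squares of side $\ell_j$, with the grid shifted by $\sigma_j\ell_j(1,1)$. The shifts $\sigma_j\in\{0,1/3,2/3\}$ and the phases $\xi_j\in\{0,\pi/2\}$ are independent and uniform.

Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(0,1)^2$ and equal to one on $[0.05,0.95]^2$. For each square $Q$, let $\chi_Q$ be the rescaled copy of $\chi$ on $Q$. Let $\nu_Q$ be a unit vector orthogonal to $\nabla g_j$ at the center of $Q$. For $x\in Q$, define

$$q_j(x)=\delta_j\left[\chi_Q(x)\sin(\langle\nu_Q,x\rangle/\rho_j+\xi_j)-1\right].$$

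Since $\delta_j/\ell_j=c_j^3$,

$$\nabla q_j(x)=c_j\chi_Q(x)\cos(\langle\nu_Q,x\rangle/\rho_j+\xi_j)\,\nu_Q+O(c_j^3), \tag{14}$$

and the last term vanishes where $\chi_Q=1$. Also, $\|\nabla^2q_j\|=O(1/\rho_j)$. Therefore, for $j\ge2$, we have $\|\nabla g_j\|=O(\sqrt j)$ and $\|\nabla^2g_j\|=O(1/\rho_{j-1})$.

By (13) and the choice of $\nu_Q$, on the square $Q$,

$$|\langle\nabla g_j,\nu_Q\rangle|=O(\ell_j/\rho_{j-1})=O(c_j^2).$$

Together with (14), this gives

$$|\langle\nabla g_j,\nabla q_j\rangle|=O(\sqrt j\,c_j^3)=O\left(\frac1{j\log^{3/2}(j+1)}\right),$$

which is summable. Since $\|\nabla F\|^2=\sum_j\|\nabla q_j\|^2+2\sum_j\langle\nabla g_j,\nabla q_j\rangle$, there is a constant $C'$, independent of $J$, such that

$$\sum_{j\le J}\|\nabla q_j(x)\|^2\le\|\nabla F(x)\|^2+C'\quad\text{for all }x\in\mathbb R^2. \tag{15}$$

Now condition on the seed and on $q_1,\dots,q_{j-1}$. Each coordinate of $z_j$ is within $\ell_j/10$ of a grid line for at most one of the three shifts. So at least one shift places $z_j$ at distance at least $\ell_j/10$ from the boundary of its square. For this shift, at least one phase makes the cosine in (14), evaluated at $z_j$, at least $1/\sqrt2$ in absolute value.

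This favorable choice has probability at least $1/6$. Hence it occurs together with $\mathcal A_j$ with probability at least $1/12$. In that case, $\chi_Q(x_*)=1$, $\|\nabla F(x_*)\|\le1$, and $\|\nabla q_j(x_*)\|\ge0.4c_j$. Taking expectations in (15) over the event $\|\nabla F(x_*)\|\le1$, we obtain

$$\frac{0.16}{12}\sum_{j\le J}c_j^2\le1+C'.$$

By (13), this is false for large $J$. □

Since $\varphi_\gamma$ increases with $\gamma$, Theorems 2.1, 2.2, 3.2, 4.1, and 4.2 prove every entry of the table in Section 1.

## 5 Removing the tolerance

Suppose that the error sequence is only known to belong to a given set $\mathcal E$. We say that $\mathcal E$ is *dominated* if there exists a positive sequence $b_k\to0$ such that every $\{\eta_k\}\in\mathcal E$ satisfies $\eta_k\le b_k$ for all large $k$. The theorem below shows that this is exactly the information needed to take $\alpha=0$.

**Theorem 5.1** *Consider methods without error bounds that may depend on $\mathcal E$, and instances whose error sequence belongs to $\mathcal E$.*

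*(a) Suppose that $\mathcal E$ is dominated, $\Omega$ is compact, and $L>0$ is given. Then there is a deterministic method, using finitely many evaluations per iteration, that converges to a global minimizer whenever $F$ is $L$-Lipschitz.*

*(b) Suppose that $\mathcal E$ is not dominated and $\Omega=[-2,2]$. Then no method converges to a $0$-stationary point with probability at least $3/4$ on every instance. This remains true if all the functions are convex, continuously differentiable, and $3$-Lipschitz, and $f_{k+1}\le f_k$ for all $k$.*

*Proof:* (a) Every nonempty compact metric space is a continuous image of the Cantor set $K\subset[0,1]$. Let $\pi:K\to\Omega$ be continuous and onto. Taking the left ends of the intervals in a sufficiently late stage of the construction of $K$, we obtain a finite set $K_k\subset K$ with the following property: for each $u\in K$, there is $u'\in K_k$ with $u'\le u$ and $L\,d(\pi(u),\pi(u'))\le b_k$.

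Define $x_k=\pi(u_k)$, where $u_k$ is the least element of $K_k$ such that

$$f_k(\pi(u_k))\le\min_{K_k}f_k\circ\pi+3b_k.$$

Let $u_*$ be the least minimizer of $F\circ\pi$. If $\eta_k\le b_k$, the point $u'$ associated with $u_*$ satisfies this inequality. Hence $u_k\le u_*$ and $F(x_k)\le\min F+6b_k$. So every accumulation point of $\{u_k\}$ is a minimizer that does not exceed $u_*$. Therefore $u_k\to u_*$.

(b) Let $x_0=0$ and $F_0(x)=(|x|-1)_+^2$. For $m\ge1$ and $\sigma=\pm1$, let

$$F_{m,\sigma}(x)=F_0(x)+3^{-m}(2+\sigma x/2).$$

Then $3^{-m}\le F_{m,\sigma}-F_0\le3^{1-m}$, so these functions decrease as $m$ increases. The only $0$-stationary point of $F_{m,\sigma}$ satisfies $\sigma x<-1$.

Suppose that a method with the stated property exists. A *word* is a finite, possibly empty, sequence of functions $F_{m,\sigma}$. Enumerate the words as $W_1,W_2,\dots$.

Run the method on a word $W$ followed by copies of $F_{m,\sigma}$. Let $T(W,m,\sigma)$ be the first iteration beyond $W$ at which $\mathbb P\{\sigma x_k<-1/2\}\ge0.7$, or zero if there is none. Choose a strictly increasing sequence $T(m)$ such that $T(m)\ge T(W_i,m,\sigma)$ for all $i\le m$ and both signs.

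Define $b_k=3^{1-m}$ for $T(m)\le k<T(m+1)$. Since $\mathcal E$ is not dominated, some $\{\eta_k\}\in\mathcal E$ exceeds $b_k$ infinitely often. By monotonicity,

$$\eta_{T(m)}\ge3^{1-m}\quad\text{for infinitely many }m. \tag{16}$$

We now build a sequence with $0\le f_k-F_0\le\eta_k$, starting from the empty word. Given the current word $W_i$, choose $m\ge i$ that satisfies (16) and exceeds all the values used before. Let $\sigma$ alternate from one stage to the next.

The word $W_i$ followed by copies of $F_{m,\sigma}$ is an instance with exact function $F_{m,\sigma}$ and error sequence $\{\eta_k\}$, because $F_0\le F_{m,\sigma}\le f_k$. By Fatou's lemma, $T(W_i,m,\sigma)>0$. Extend the word with copies of $F_{m,\sigma}$ up to this iteration. By (16), the inequalities $0\le f_k-F_0\le\eta_k$ are preserved.

The resulting infinite sequence is an instance with exact function $F_0$. The iterates at the ends of two consecutive stages differ by more than $1$ with probability at least $0.4$. Thus, with probability at least $0.4$, this happens infinitely often, and the iterates diverge. This is a contradiction. □

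The set of all error sequences is not dominated, since $2^{-k}+\sup_{i\ge k}b_i$ exceeds any proposed $b_k$. So the one-sided restoration condition does not allow any method to remove the tolerance on all problems. On the other hand, a two-sided bound $\|f_k-F\|_\Omega\le\beta h(y_k)$, with $h(y_k)\downarrow0$, is enough under the hypotheses of part (a), even if $\beta$ is unknown. It suffices to take $b_k=\sqrt{h(y_k)}+2^{-k}$.

## 6 Conclusions

When nothing is known about the speed at which the errors vanish, a positive tolerance is necessary if the iterates must converge on every problem. Any positive tolerance allows a randomized method to converge, with high probability, at a rate that is almost linear in the unknown error. We determined the exact powers of the logarithm, and found that error bounds do not improve them.

The guarantee (2) holds for each iteration separately, and we have not determined the best almost sure rate. We have also not determined the best order for randomized methods when $n=1$. Algorithm 3.2 uses infima and uniform distances of the approximations, and we claim no bound on its number of evaluations. It remains open whether its rate can be achieved with the evaluation count of Corollary 2.1.
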